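\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newenvironment{Proof}[1]{\medskip\par\noindent{\bf Proof of #1:\,}}{\hfill$\blacksquare$\par\medskip}

\newcommand{\rk}{\operatorname{rk}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathbb{V}}

\allowdisplaybreaks

\begin{document}

\title{Asymmetric $X$-Secure $T$-Private Information Retrieval: With Collusion, It Is Undecidable Whether a Database Can Be Dropped}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In asymmetric $X$-secure $T$-private information retrieval (A-XSTPIR), a communication matrix lists the sets of databases that must learn nothing about the $K$ stored messages, and no $T$ databases may learn which message is retrieved. Nomeir, Vithana and Ulukus introduced this model, bounded its capacity, and observed that it can pay to drop databases. We prove that, for every fixed $K\geq2$ and $T\geq2$, no algorithm can decide from the communication matrix whether a given database can be dropped without lowering the capacity, or whether the capacity reaches a given rational number. In particular, no linear program computable from the matrix gives the capacity, unlike in PIR with arbitrary collusion patterns. The proof encodes matroids into communication matrices, and its converse covers nonlinear schemes with unlimited storage. For the same $K$ and $T$, we also give a matrix whose capacity cannot be approached by linear schemes over finite fields. The case $T=1$ and the limit $K\to\infty$ are not covered.
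\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{chor}, a user fetches one of $K$ messages from $N$ databases while hiding its index. For replicated storage the capacity is known for every $K$, both without collusion \cite{c_pir} and when any $T$ databases collude \cite{colluding}.

Secure storage adds the requirement that the databases learn nothing about the messages themselves \cite{first_xsecure}. When any $X$ databases may pool their contents and $N>X+T$, the capacity tends to $1-\frac{X+T}{N}$ as $K\to\infty$ \cite{csa}. Reference \cite{source} replaced the threshold $X$ by an arbitrary list of communicating sets, recorded in a matrix $B_X$, and named the problem A-XSTPIR. It gave a scheme that merges databases into groups, and an upper bound that the scheme meets in some cases. It also showed that leaving databases unused can beat the symmetric rate. Further special families, and the cost of storage, are treated in \cite{storage}. Two basic questions remained. What is the capacity for given $B_X$, $T$ and $K$? Which databases can be dropped?

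Related problems suggest that a linear program should answer both. This is so for PIR with an arbitrary collusion pattern, for every $K$ \cite{yao}, and for symmetric PIR with arbitrary collusion and eavesdropping patterns \cite{nan_eaves}. Moreover, the usual difficulty of general secret sharing seems to be absent here. Storage is free in A-XSTPIR and all databases respond, so any list of communicating sets can be handled by replicated secret sharing \cite{isn}.

In this paper, we show that both questions are nevertheless undecidable, for every fixed $K\geq2$ and $T\geq2$. From a matroid we build a communication matrix with one marked database, and we find its capacity exactly. If the matroid has approximate linear representations, the marked database can be dropped at no loss. If it can be dropped at no loss, the dual matroid has approximate representations by random variables. Results of K\"uhne and Yashfe \cite{ky} and of Yashfe \cite{yashfe} then reduce the word problem of a group to our questions. The same construction shows that linear schemes do not suffice.

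The main new step is a rigidity lemma (Lemma~\ref{lem:exchange}). The converses in \cite{csa,source} treat one communicating set at a time and add the resulting bounds. We study two sets that differ by exchanging one database, and show that near-equality in both bounds forces a dependence among a prescribed set of answers. These dependencies describe the matroid.

Encoding matroids and entropy functions into communication problems is an established method in network coding \cite{dfz05,dfz07,changrant}, and our use of the Fano and non-Fano matroids follows \cite{dfz05}. Within PIR, \cite{song} relates symmetric PIR with general response and collusion patterns to non-perfect secret sharing, and \cite{tian} compares linear and nonlinear codes when storage is limited. Our results need neither unresponsive databases nor a limit on storage.

\section{System Model and Problem Formulation}\label{sysmodel}

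We use the model of \cite{source}. The messages $W=(W_1,\ldots,W_K)$ are independent and uniform on a common finite alphabet, with $H(W_k)=L>0$ bits. Database $n$ stores $S_n$, a randomized function of $W$. All random variables take finitely many values. Column $i$ of the binary $N\times M$ matrix $B_X$ is the indicator of a set $\mathcal{X}_i$ of databases, called a \emph{link}. Security requires
\begin{align}\label{security}
I(W;S_{\mathcal{X}_i})=0,\quad i\in\{1,\ldots,M\}.
\end{align}
To retrieve $W_k$, the user sends the query $Q_n^{[k]}$ to database $n$. As in \cite{csa}, the queries are independent of $(W,S_{1:N})$. Privacy requires the equality in distribution
\begin{align}\label{privacy}
Q_Y^{[k]}\sim Q_Y^{[k']}\quad\text{for all }k,k'\text{ and all }|Y|\leq T.
\end{align}
The answer $A_n^{[k]}$ is a fixed function of $(Q_n^{[k]},S_n)$, and
\begin{align}\label{correct}
H(W_k|A_{1:N}^{[k]},Q_{1:N}^{[k]})=0.
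\end{align}
Let $D_n$ be the expected number of bits downloaded from database $n$, so that $H(A_n^{[k]}|Q_n^{[k]})\leq D_n$. Put $d_n=D_n/L$ and $d(Y)=\sum_{n\in Y}d_n$. As in \cite{csa} and in the converse of \cite{source}, the rate is $L/\sum_nD_n$. For fixed $K$ and $T$, the capacity $C(B_X)$ is the supremum of the rates of all schemes. To \emph{drop} a database is to delete its row from $B_X$. This cannot increase the capacity, since a scheme may leave a database unused.

A scheme is \emph{linear} over a finite field if the storage is linear in the messages and in independent uniform noise symbols, and each answer is linear in the storage for every query. The supremum of the rates of linear schemes, over all finite fields, is $C_{\rm lin}(B_X)$.

We use standard matroid terminology \cite{oxley}. Let $\sM$ have ground set $E$ and rank function $\rk$. Its dual $\sM^*$ has rank function
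\begin{align}\label{dual}
\rk^*(Z)=|Z|-\rk(E)+\rk(E\setminus Z).
\end{align}
The matroid $\sM$ is \emph{almost multilinear} \cite{ky} if for every $\epsilon>0$ there are an integer $s\geq1$ and subspaces $\V_e$, $e\in E$, of a vector space over some field such that
\begin{align}\label{approx}
|\dim\V_Z-s\rk(Z)|\leq\epsilon s,\quad Z\subseteq E,
\end{align}
where $\V_Z=\sum_{e\in Z}\V_e$. It is \emph{almost entropic} if $\rk$ lies in the closure of the set of joint entropy functions of random variables indexed by $E$. This closure is a convex cone \cite{zy97}.

\section{Main Results}\label{mainresults}

The first theorem places matroid representation inside A-XSTPIR. The other two are derived from it and its proof.

\begin{theorem}\label{thm:matroid}
Fix $K\geq2$ and $T\geq2$. From any loopless matroid $\sM$ of rank at least $2$, one can compute a communication matrix $B_{\sM}$, one of its databases $z_0$, and a positive integer $\beta$ with the following properties. Here $B_{\sM}^-$ is $B_{\sM}$ with $z_0$ dropped.
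\begin{enumerate}
\item $C(B_{\sM})=C_{\rm lin}(B_{\sM})=1/\beta$.
\item If $\sM$ is almost multilinear, then $C(B_{\sM}^-)=C_{\rm lin}(B_{\sM}^-)=1/\beta$.
\item If $\sM^*$ is not almost entropic, then $C(B_{\sM}^-)<1/\beta$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:undecidable}
Fix $K\geq2$ and $T\geq2$. The following problems are undecidable, both for $C$ and for $C_{\rm lin}$.
\begin{enumerate}
\item Given $B_X$ and a database, decide whether dropping that database leaves the capacity unchanged.
\item Given $B_X$ and a rational number $R$, decide whether the capacity is at least $R$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consequently, for these $K$ and $T$, no algorithm turns $B_X$ into a rational linear program, of any size, whose value is $C(B_X)$ or $1/C(B_X)$. The same holds for finite semidefinite and polynomial programs with rational data, since the first-order theory of the reals is decidable.
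\end{remark}

\begin{remark}
Theorem~\ref{thm:undecidable} concerns exact comparisons, with $N$ part of the input. It does not say whether the capacity can be approximated numerically.
\end{remark}

\begin{theorem}\label{thm:linear}
For every $K\geq2$ and $T\geq2$, there is an explicit communication matrix $B_X$ with $C_{\rm lin}(B_X)<C(B_X)$.
\end{theorem}

\section{Achievable Scheme}\label{achievable}

This section defines $B_{\sM}$ and proves parts 1 and 2 of Theorem~\ref{thm:matroid}. The matrix is designed around the following bound, which is proved in Section~\ref{proofs}. The bound combines the conditioning argument of \cite{csa}, the use of Han's inequality in \cite{colluding}, and the treatment of unequal downloads in \cite{traffic}.

\begin{lemma}\label{lem:bound}
Let $K\geq2$. Let $J$ and $U$ be disjoint sets of databases, with $|J|=T$, such that the databases outside $J\cup U$ form a link. For $Z\subseteq U$, put $\tau=T/(T+|U\setminus Z|)$. Then every scheme satisfies
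\begin{align}\label{test}
d(J)+(K-1)\,d(U)+\tau\,d(Z)\geq K-1+\tau.
\end{align}
\end{lemma}

\subsection{The Communication Matrix of a Matroid}\label{construction}

Let $\sM$ be loopless of rank $r\geq2$. Add a coloop $c$ to obtain a matroid $\sM^+$ of rank $r+1$ on $E^+=E\cup\{c\}$, whose rank function we also write as $\rk$. Let $\Sigma$ be the family of independent sets of $\sM^+$ of size $r$ or $r+1$, and let $\langle\sigma\rangle$ denote the closure of $\sigma$.

The databases are partitioned into groups. As in \cite{source}, a group will act as a single database. There are
\begin{itemize}
\item $T$ \emph{anchor} groups, which form a set $J$;
\item a group $e$ for each element $e\in E^+$;
\item a \emph{helper} group $p_F$ for each flat $F$ of $\sM^+$ of rank $r$ or $r+1$;
\item three more groups $u$, $v$ and $z$.
\end{itemize}
The following sets of groups are called \emph{blocks}:
\begin{align}
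U_0=\{u,v\},\qquad U_\sigma=\sigma\cup\{p_{\langle\sigma\rangle},z\},\quad\sigma\in\Sigma.
\end{align}
A block $U$ \emph{generates} links as follows: pick one database from each group in $J\cup U$, in every possible way, and let all databases that were not picked form a link. The columns of $B_{\sM}$ are the links generated by all blocks. The marked database $z_0$ is any member of group $z$.

It remains to fix the group sizes. A \emph{test} is one of the following pairs $(U,Z)$, listed with its value of $\tau$:
\begin{itemize}
\item $(U,U)$ for any block $U$, with $\tau=1$;
\item $(U_0,\emptyset)$, with $\tau=T/(T+2)$;
\item $(U_\sigma,\sigma\cup\{z\})$ for $|\sigma|=r$, with $\tau=T/(T+1)$.
\end{itemize}
Write \eqref{test} for each test, with one variable $d_g$ per group $g$. Add these inequalities and multiply by $(T+1)(T+2)$. The result has the form
\begin{align}\label{sum}
\sum_gm_gd_g\geq\beta,
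\end{align}
with integers $m_g\geq2$ and $\beta\geq1$. This defines $\beta$, and group $g$ is given $m_g$ databases. Since $m_g\geq2$, every database lies in a link, so the messages are also secure against each single database.

Given a scheme, pick from each group a database with the least download, and call it the \emph{representative} of the group. Applying Lemma~\ref{lem:bound} to the representatives gives \eqref{sum}. Hence
\begin{align}\label{upper}
C(B_{\sM}^-)\leq C(B_{\sM})\leq1/\beta.
\end{align}

Put $h=1/(T+2)$. All tests hold with equality if and only if
\begin{align}\label{tight}
d(J)=KTh,\quad d(U)=2h,\quad d(\sigma)+d_z=h
\end{align}
for all blocks $U$ and all $\sigma\in\Sigma$ of size $r$. Indeed, the difference of the equalities for $(U,U)$ and $(U,Z)$ is $d(U)-\tau d(Z)=1-\tau$. For $U_0$, this gives $d(U_0)=2h$. The equalities $d(J)+Kd(U)=K$ then give $d(J)$ and every $d(U)$. The difference for $U_\sigma$ gives the last condition. These steps are linear and reversible.

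Deleting $z$ from all blocks and tests gives the \emph{reduced} blocks and tests, with the same values of $\tau$. Every link generated by a reduced block is a link of $B_{\sM}^-$, as one sees by picking $z_0$ from group $z$. Every other link of $B_{\sM}^-$ is contained in one of these.

\subsection{A General Group-Based Scheme}\label{scheme}

The next scheme stores replicated shares \cite{isn} and converts them locally into short answers, an idea used in \cite{cdi,fosli}. Its privacy comes from random invertible precoding, as in \cite{colluding}.

\begin{lemma}\label{lem:scheme}
Let $\mathcal{U}$ be the family of blocks, or of reduced blocks. Let $\V$ be a finite-dimensional space over a finite field, and let $t\geq1$ be an integer. Suppose that linear maps $P_g^U:\V\to\V$, for $g\in U\in\mathcal{U}$, satisfy
\begin{align}\label{conditions}
\sum_{g\in U}P_g^U=\id,\qquad\operatorname{codim}\bigcap_{U\ni g}\ker P_g^U\leq t
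\end{align}
for all $U$ and all $g$, respectively. Then, over a finite extension $\F$ of the field, there is a $T$-private linear scheme with $\ell=\dim\V+Tt$ symbols per message that is secure against the links generated by $\mathcal{U}$. It downloads $Kt$ symbols from each anchor database, and $\dim\sum_{U\ni g}\operatorname{im}P_g^U$ symbols from each database of any other group $g$.
\end{lemma}

\begin{Proof}{Lemma~\ref{lem:scheme}}
\emph{Storage.} Write $W=\sum_iW^{(i)}$, with one share for each generated link $\mathcal{X}_i$, where the shares are uniform subject to their sum. Database $n$ stores $W^{(i)}$ exactly when $n\notin\mathcal{X}_i$. Link $i$ misses share $i$, so \eqref{security} holds. Let $U(i)$ be the block that generates link $i$. Share $i$ is held by exactly one database in each group of $J\cup U(i)$, and by no other database.

\emph{Fixed maps.} For a group $g\notin J$, let $\kappa_g$ be the quotient map from $\V$ to $\V/\bigcap_{U\ni g}\ker P_g^U$. Each $P_g^U$ factors through $\kappa_g$. For a set $Y$ of such groups, put $\kappa_Y=(\kappa_g)_{g\in Y}$. Choose linear maps $\Psi_j:\F^t\to\V$, $j\in J$, such that
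\begin{align}\label{generic}
\sum_{j\in J'}\kappa_Y\Psi_j(\F^t)=\kappa_Y(\V)
\end{align}
whenever $J'\subseteq J$ and $|J'|=|Y|$. Since $\dim\kappa_Y(\V)\leq t|Y|$, each condition holds outside the zero set of a nonzero polynomial in the entries of the $\Psi_j$. There are finitely many conditions, so all can be met after extending scalars to a large enough field $\F$.

Identify $\F^\ell$ with $\V\oplus\bigoplus_{j\in J}\F^t$, with coordinate projections $\pi_0$ and $\pi_j$. If the desired index is $\theta$, put
\begin{align}
\Lambda_\theta=\pi_0,\qquad\Lambda_k=\sum_{j\in J}\Psi_j\pi_j\quad\text{for }k\neq\theta.
\end{align}

\emph{Queries and answers.} The user draws independent uniform invertible $\ell\times\ell$ matrices $\Gamma_1,\ldots,\Gamma_K$. A database $n$ of anchor group $j$ receives $(\pi_j\Gamma_k)_{k=1}^K$ and returns
\begin{align}
\sum_{i:\,n\notin\mathcal{X}_i}\pi_j\Gamma_kW_k^{(i)},\quad k=1,\ldots,K.
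\end{align}
A database $n$ of another group $g$ receives $(\kappa_g\Lambda_k\Gamma_k)_{k=1}^K$ and returns
\begin{align}
\sum_{i:\,n\notin\mathcal{X}_i}P_g^{U(i)}\sum_{k=1}^K\Lambda_k\Gamma_kW_k^{(i)}.
\end{align}
This can be computed from the query, and it lies in the fixed space $\sum_{U\ni g}\operatorname{im}P_g^U$. The downloads are therefore as stated.

\emph{Decoding.} Adding the answers of anchor group $j$ gives $\pi_j\Gamma_kW_k$ for every $k$. By \eqref{conditions}, adding all non-anchor answers gives $\sum_k\Lambda_k\Gamma_kW_k$. The terms with $k\neq\theta$ are known from the anchors, and subtracting them leaves $\pi_0\Gamma_\theta W_\theta$. The user now has all of $\Gamma_\theta W_\theta$, and hence $W_\theta$.

\emph{Privacy.} Any $T$ databases lie within the groups $(J\setminus J')\cup Y$, for some set $Y$ of non-anchor groups and some $J'\subseteq J$ with $|J'|=|Y|$. For message $k$, these groups see $\Omega_k\Gamma_k$, where
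\begin{align}
\Omega_k=\big((\pi_j)_{j\in J\setminus J'},\ \kappa_Y\Lambda_k\big).
\end{align}
The image of $\Omega_k$ is $(\F^t)^{J\setminus J'}\oplus\kappa_Y(\V)$. This is immediate for $k=\theta$, and follows from \eqref{generic} for $k\neq\theta$. Two linear maps on $\F^\ell$ with the same image differ by an invertible right factor. Thus the law of $\Omega_k\Gamma_k$ does not depend on $\theta$. Since the $\Gamma_k$ are independent, \eqref{privacy} follows.
\end{Proof}

\subsection{Retrieval With the Marked Database}\label{with}

Apply Lemma~\ref{lem:scheme} to the blocks, with $\dim\V=2$ and $t=1$. In every block, assign $\operatorname{diag}(1,0)$ to $u$ and the helpers, $\operatorname{diag}(0,1)$ to $v$ and $z$, and the zero map to the elements. Then $\ell=T+2$. We get $d_j=Kh$ for the anchors, $d_e=0$ for the elements, and $d_g=h$ for all other groups. This satisfies \eqref{tight}, so the rate is $1/\beta$. Together with \eqref{upper}, this proves part 1 of Theorem~\ref{thm:matroid}.

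\subsection{Retrieval Without the Marked Database}\label{without}

Suppose that \eqref{approx} holds. We may take the field to be finite. To see this, list bases of the $\V_e$ as the columns of one matrix. Its entries and the inverses of its nonzero minors generate a finitely generated ring. The quotient of this ring by a maximal ideal is a finite field, in which all ranks are preserved.

Take a new space $\V_c$ of dimension $s$, and set
\begin{align}\label{split}
\V=\V_E\oplus\V_c\oplus\F^{(r-1)s}.
\end{align}
Then \eqref{approx} holds for all $Z\subseteq E^+$. For each such $Z$, choose a projection $\Pi_Z$ of $\V$ onto $\V_Z$ that maps each summand of \eqref{split} into itself. We apply Lemma~\ref{lem:scheme} to the reduced blocks. For $U_0$, assign $\Pi_E$ to $u$ and $\id-\Pi_E$ to $v$.

For $\sigma\in\Sigma$, let $F=\langle\sigma\rangle$. The map $\Pi_\sigma\Pi_F$ respects \eqref{split} and has image $\V_\sigma$. It can therefore be written as $\sum_{e\in\sigma}P_e^{U_\sigma}$, where $\operatorname{im}P_e^{U_\sigma}\subseteq\V_e$, the maps with $e\in E$ vanish on the last two summands, and $P_c^{U_\sigma}=\Pi_{\{c\}}$ if $c\in\sigma$. The helper takes the remainder,
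\begin{align}\label{helper}
P_{p_F}^{U_\sigma}=\id-\Pi_\sigma\Pi_F=(\id-\Pi_F)+(\id-\Pi_\sigma)\Pi_F.
\end{align}
The first term on the right depends only on $F$. The second has rank $\dim\V_F-\dim\V_\sigma\leq2\epsilon s$. Hence, for $p_F$, both the dimension of the sum of the images and the codimension of the common kernel are
\begin{align}
(2r-\rk(F))s+O(\epsilon s),
\end{align}
with an implied constant that depends only on $\sM$. For an element $e$, these two numbers are at most $(1+\epsilon)s$ and $(r+\epsilon)s$, respectively. For $u$ and $v$, both are $rs+O(\epsilon s)$.

Thus \eqref{conditions} holds with $t=rs+O(\epsilon s)$, and then $\ell=(T+2)rs+O(\epsilon s)$. Up to $O(\epsilon)$, the downloads are at most
\begin{align}
&d_j=Kh,\qquad d_u=d_v=h,\qquad d_z=0,\nonumber\\
&d_e=h/r,\qquad d_{p_F}=\big(2-\rk(F)/r\big)h.
\end{align}
These values satisfy \eqref{tight}. Letting $\epsilon\to0$ and using \eqref{upper} proves part 2 of Theorem~\ref{thm:matroid}.

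\section{Examples}\label{examples}

Throughout this section, $K=T=2$.

\subsection{Example 1}

Consider the scheme of Section~\ref{with} over $\F_3$, for any $\sM$. Denote the four precoded symbols of the desired message by $a_i$, and those of the other message by $b_i$. Table~\ref{tab} shows the sums of the answers over the indicated groups. The user cancels $b_1$ and $b_2$ and recovers all $a_i$. The element groups are idle, so the structure of $\sM$ plays no role while $z_0$ is present.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Anchor 1 & Anchor 2 & $u$ and helpers & $v$ and $z$\\ \hline
$a_1,\ b_1$ & $a_2,\ b_2$ & $a_3+b_1+b_2$ & $a_4+b_1+2b_2$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Sums of the answers in Example 1.}
\label{tab}
\end{table}

\subsection{Example 2}

Let $\sM$ be the matroid of the vectors $(1,0)$, $(0,1)$ and $(1,1)$. Then $\Sigma$ has six sets of size $2$ and three of size $3$, and
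\begin{align}
\beta=12\left(10\cdot2+\tfrac32+6\cdot\tfrac53\right)=378.
\end{align}
Once $z_0$ is dropped, the element groups take over the work of group $z$. The three bases of $\sM$ split a vector $(x,y)$ as
\begin{align}
x(1,0)+y(0,1)&=(x-y)(1,0)+y(1,1)\nonumber\\
&=(y-x)(0,1)+x(1,1).
\end{align}
Each element always contributes a multiple of its own vector. Its databases can therefore merge the contributions of all their shares into a single symbol. With $\ell=8$, the scheme of Section~\ref{without} has rate $1/378$. This is the capacity both with and without $z_0$.

\subsection{Example 3}

Let $\sM$ be the V\'amos matroid. It is isomorphic to its dual, and it is not almost entropic because its rank function violates the Zhang--Yeung inequality \cite{zy98,dfz07}. Dropping $z_0$ therefore strictly lowers the capacity, although \eqref{tight} still has a nonnegative solution with $d_z=0$.

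\section{Conclusions}\label{conclusions}

For every fixed $K\geq2$ and $T\geq2$, matroid representation problems reduce to the capacity of A-XSTPIR. As a result, no general procedure compares the capacity with a given rate or identifies the databases that can be dropped, and linear schemes are not always sufficient. Exact capacity formulas for these parameters must therefore restrict the communication matrix. Our converse uses the privacy of a pair of databases, and it leaves $T=1$ open. It also makes no claim about threshold matrices or about the limit $K\to\infty$.

\section{Proofs}\label{proofs}

We prove Lemma~\ref{lem:bound}, part 3 of Theorem~\ref{thm:matroid}, and Theorems~\ref{thm:undecidable} and~\ref{thm:linear}.

Place the $K$ query vectors $Q_{1:N}^{[k]}$ on one probability space, with any coupling that is independent of $(W,S_{1:N})$. \emph{In this section, every entropy and mutual information is divided by $L$ and conditioned on all queries.} Thus $A_n^{[k]}$ is a function of $S_n$, and $H(A_Y^{[k]})\leq d(Y)$.

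Consider a quantity that involves messages, storage, and only the answers $A_Y^{[k]}$. It is the mean of a fixed function of $Q_Y^{[k]}$, so it does not depend on the coupling. If $|Y|\leq T$, then by \eqref{privacy} it does not depend on the superscript $k$ either, and we may omit the superscript.

Let $W_{-k}$ denote all messages other than $W_k$. For a set $V$ of databases, $H_V$ and $I_V$ denote quantities that are also conditioned on the storage of all databases \emph{outside} $V$. If those databases lie in a link, the messages remain independent and uniform under this conditioning. Moreover, $A_V^{[k]}$ then determines $W_k$. For a set $\mathcal{K}$ of indices with $k\notin\mathcal{K}$, this gives
\begin{align}\label{peel}
H_V(A_V^{[k]}|W_{\mathcal{K}})=1+H_V(A_V^{[k]}|W_{\mathcal{K}},W_k).
\end{align}

\begin{Proof}{Lemma~\ref{lem:bound}}
Put $V=J\cup U$ and
\begin{align}
y_k&=H_V(A_V^{[k]}|W_{k+1:K}),\nonumber\\
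x&=H_V(A_{V\setminus Z}^{[1]}|W_{-1}),\qquad\gamma=H_V(A_V^{[2]}|W_{-1}).
\end{align}
By subadditivity and \eqref{peel},
\begin{align}\label{c1}
x\geq y_1-d(Z)\geq1-d(Z).
\end{align}
By privacy, $\gamma\geq H_V(A_Y|W_{-1})$ for every $T$-subset $Y$ of $V\setminus Z$. Averaging over these subsets and applying Han's inequality with superscript $1$ gives
\begin{align}\label{c2}
\gamma\geq\operatorname*{avg}_YH_V(A_Y|W_{-1})\geq\tau x.
\end{align}
Next, $y_2=1+\gamma$ by \eqref{peel}. For $2\leq k<K$, \eqref{peel} and the privacy of $J$ give
\begin{align}
y_{k+1}\geq1+H_V(A_J|W_{k+1:K})\geq1+y_k-d(U).
\end{align}
Therefore
\begin{align}\label{c3}
d(V)\geq y_K\geq1+\gamma+(K-2)(1-d(U)).
\end{align}
Combining \eqref{c1}, \eqref{c2} and \eqref{c3} yields \eqref{test}.
\end{Proof}

For the next two lemmas and the proof of Theorem~\ref{thm:matroid}, fix a sequence of schemes for $B_{\sM}^-$ whose rates tend to $1/\beta$. We write $a\approx b$ if $a-b\to0$ along the sequence, and $a\lesssim b$ if $a\leq b+o(1)$. The name of a group now denotes its representative, and all blocks and tests are reduced. Put $V_\sigma=J\cup\sigma\cup\{p_{\langle\sigma\rangle}\}$.

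Every reduced test satisfies \eqref{test}. Their scaled sum is \eqref{sum} without the term for $z$, and its left side is at most the total download $\sum_nd_n\approx\beta$. Hence every test holds with asymptotic equality, and \eqref{tight} gives
\begin{align}\label{pinned}
d(J)\approx KTh,\quad d(U)\approx2h,\quad d(\sigma)\approx h
\end{align}
for all reduced blocks $U$ and all $\sigma\in\Sigma$ of size $r$. Every element lies in a basis of $\sM^+$, and all $r$-subsets of that basis belong to $\Sigma$. It follows that
\begin{align}\label{delta}
d_e\approx\delta:=h/r,\quad e\in E^+.
\end{align}

The first lemma records what near-equality implies for a single link.

\begin{lemma}\label{lem:single}
Let $\sigma\in\Sigma$ have size $r$, and put $V=V_\sigma$ and $p=p_{\langle\sigma\rangle}$. For all $k\neq k'$, $j\in J$, $e\in\sigma$, and all $T$-subsets $Y$ of $J\cup\{p\}$,
\begin{align}
H_V(A_V^{[k]})&\approx d(V),\label{pa}\\
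H_V(A_V^{[k']}|A_Y^{[k']},W_{-k})&\approx0,\label{pb}\\
H_V(A_e^{[k]}|A_{J\cup\{p\}}^{[k]},W_{-k})&\approx\delta,\label{pc}\\
I_V(A_j;W_k)&\approx h,\qquad d_j\approx Kh.\label{pd}
\end{align}
\end{lemma}

\begin{Proof}{Lemma~\ref{lem:single}}
The test with $Z=\sigma$ is asymptotically tight. Hence so is each inequality in \eqref{c1}, \eqref{c2} and \eqref{c3}, and this holds for every ordering of the messages.

The first inequality of \eqref{c3} gives \eqref{pa}. From \eqref{c1} and \eqref{c2}, $x\approx1-h=(T+1)h$ and $\gamma\approx Th$. Each term of the average in \eqref{c2} is at most $\gamma$, so each is $\approx\gamma$. This gives \eqref{pb}. The first inequality of \eqref{c1} gives
\begin{align}
H_V(A_\sigma^{[k]}|A_{J\cup\{p\}}^{[k]},W_{-k})\approx d(\sigma),
\end{align}
and \eqref{pc} follows by subadditivity and \eqref{delta}. The second inequality of \eqref{c1}, with \eqref{peel}, gives $H_V(A_V^{[k]}|W)\approx0$.

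For \eqref{pd}, let $f(Y)=H_V(A_Y^{[k]}|W_{-k})$. We have shown that $f(J\cup\{p\})\approx(T+1)h$, and that $f\approx Th$ on its $T$-subsets. Thus each of these $T+1$ answers has conditional entropy $\approx h$ given the other $T$. The chain rule gives $f(J)\gtrsim f(\{j\})+(T-1)h$, so
\begin{align}\label{level}
H_V(A_j|W_{-k})\lesssim h\quad\text{for every }k.
\end{align}
By \eqref{pa} and $H_V(A_j|W)\approx0$, we have $d_j\approx I_V(A_j;W)$. Expand this mutual information by the chain rule, starting with $W_k$. Since the messages are independent, the term of any message $W_i$ is at most $I_V(A_j;W_i|W_{-i})$, which is $\lesssim h$ by \eqref{level}. Hence $d_j\lesssim Kh$ for every $j$. As $d(J)\approx KTh$, we get $d_j\approx Kh$, and each of the $K$ terms is $\approx h$. The first term is $I_V(A_j;W_k)$.
\end{Proof}

The next lemma compares two links. Once the messages and the storage common to both links are known, the answers of the exchanged databases still contain noise. The lemma shows that the anchors and the helper reveal almost nothing about this noise, so it must be cancelled among the elements.

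\begin{lemma}\label{lem:exchange}
Let $\sigma$ and $\sigma'=(\sigma\setminus\{e\})\cup\{e'\}$ be distinct sets of size $r$ in $\Sigma$ with the same closure $F$. Put $V=V_\sigma$, $V'=V_{\sigma'}$ and $p=p_F$. Then
\begin{align}\label{exchange}
H_{V\cup V'}(A_e^{[1]}|A_{J\cup\{p\}}^{[1]},W)\gtrsim\delta.
\end{align}
\end{lemma}

\begin{Proof}{Lemma~\ref{lem:exchange}}
Write $H_0$ and $I_0$ for $H_{V\cup V'}$ and $I_{V\cup V'}$. Then $H_V$ is $H_0$ further conditioned on $S_{e'}$, and $H_{V'}$ is $H_0$ further conditioned on $S_e$.

\emph{Step 1: the anchors.} Fix $j\in J$ and $k$, and let all answers have superscript $k$. Choose $k'\neq k$, and apply \eqref{pc} to the index $k'$. Since $T\geq2$, the privacy of the pair $\{j,e\}$ allows the superscript to be changed to $k$, and
\begin{align}
H_0(A_e|A_j,W_k)\geq H_V(A_e|A_j,W_{-k'})\gtrsim\delta\approx d_e.
\end{align}
Hence
\begin{align}\label{nogain}
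I_0(A_e;W_k|A_j)\approx0.
\end{align}
Put $O=V'\setminus\{j\}$, so that $V\cup V'=O\cup\{j,e\}$. By decodability, and then by \eqref{pa} and \eqref{pd} for $V'$,
\begin{align}
H_0(W_k|A_j,A_e)&=I_0(W_k;A_O|A_j,A_e)\nonumber\\
&\leq d(O)-H_{V'}(A_O|A_j,W_k)\nonumber\\
&\approx I_{V'}(W_k;A_O|A_j)\nonumber\\
&=H_{V'}(W_k|A_j)\approx1-h.
\end{align}
With \eqref{nogain}, this gives $I_0(A_j;W_k)\gtrsim h$. By privacy, this bound holds whatever the superscript of $A_j$. Summing over the independent messages gives $I_0(A_j;W)\gtrsim Kh\approx d_j$. Therefore $H_0(A_j|W)\approx0$ for each $j$, and
\begin{align}\label{noiseless}
H_0(A_J^{[k]}|W)\approx0\quad\text{for every }k.
\end{align}

\emph{Step 2: the helper.} Let $Y$ consist of $p$ and $T-1$ anchors. By \eqref{privacy}, we may couple the queries so that $Q_Y^{[1]}=Q_Y^{[2]}$. Write $A_Y$ for the common value of $A_Y^{[1]}$ and $A_Y^{[2]}$, which includes $A_p$. Put $G=(A_J^{[2]},W_{-1})$. By \eqref{pc} and \eqref{pb} for $V$,
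\begin{align}
H_0(A_e^{[1]}|A_p,G)&\geq H_V(A_e^{[1]}|A_Y,A_J^{[2]},W_{-1})\nonumber\\
&\geq H_V(A_e^{[1]}|A_Y,W_{-1})\nonumber\\
&\quad-H_V(A_J^{[2]}|A_Y,W_{-1})\gtrsim\delta.\label{s1}
\end{align}
By \eqref{pb} for $V'$, with $J$ as the $T$-subset,
\begin{align}\label{s2}
H_0(A_p|S_e,G)=H_{V'}(A_p^{[2]}|A_J^{[2]},W_{-1})\approx0.
\end{align}
The databases outside $V'$ form a link, so $I_0(S_e;W)=0$. With \eqref{noiseless}, this gives
\begin{align}\label{s3}
I_0(S_e;W_1|G)\leq I_0(S_e;W,A_J^{[2]})\leq H_0(A_J^{[2]}|W)\approx0.
\end{align}
Since $A_e^{[1]}$ is a function of $S_e$, \eqref{s2} and \eqref{s3} imply
\begin{align}
I_0(A_e^{[1]};W_1|A_p,G)&\leq I_0(S_e,A_p;W_1|G)\nonumber\\
&\leq I_0(S_e;W_1|G)+H_0(A_p|S_e,G)\nonumber\\
&\approx0.
\end{align}
We may thus add $W_1$ to the conditioning in \eqref{s1}, which gives $H_0(A_e^{[1]}|A_p^{[1]},W)\gtrsim\delta$. By \eqref{noiseless}, conditioning also on $A_J^{[1]}$ costs only $o(1)$. This proves \eqref{exchange}, which does not depend on the coupling.
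\end{Proof}

\begin{Proof}{Theorem~\ref{thm:matroid}}
Only part 3 remains. Suppose that $C(B_{\sM}^-)=1/\beta$, so that a sequence of schemes as above exists. By \eqref{upper}, it suffices to show that $\sM^*$ is almost entropic. All answers now have superscript $1$. For a set $Z$ of databases, let $\bar Z$ be the set of all other databases, including those that are not representatives. Define
\begin{align}
\nu(Z)&=H(A_Z|A_{\bar Z},W_1)\nonumber\\
&=H(A_{1:N}|W_1)-H(A_{\bar Z}|W_1).
\end{align}
This function is nonnegative, nondecreasing and supermodular. Adding a database $n$ to $Z$ raises it by at most $d_n$. Passing to a subsequence, we may define
\begin{align}
\rho(Z)=|Z|-\lim\nu(Z)/\delta,\quad Z\subseteq E^+.
\end{align}
Then $\rho$ is submodular, and it is nondecreasing by \eqref{delta}. We show that $\rho=\rk$ on subsets of $E$.

\emph{Independent sets.} Let $\sigma$ be a basis of $\sM^+$, and put $V=V_\sigma$ and $U=V\setminus J$. Decodability and privacy give $H_V(W_k|A_J)\leq d(U)\approx2h$ for every $k$. Hence $I_V(A_J;W_k)\gtrsim Th$. The sum of these $K$ terms is at most $d(J)\approx KTh$, so each is $\approx Th$, and $H_V(W_1|A_J)\approx2h$. Thus
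\begin{align}
\nu(\sigma)\leq\nu(U)&=H(A_U|A_{\bar U})-H(W_1|A_{\bar U})\nonumber\\
&\leq d(U)-H_V(W_1|A_J)\approx0.
\end{align}
It follows that $\rho(Z)=|Z|$ for independent $Z$, and that $\rho\geq\rk$ everywhere.

\emph{Flats of rank $r$.} Let $F$ be such a flat, let $\sigma$ be a basis of $F$, and let $e'\in F\setminus\sigma$. Since $e'$ is not a loop, it can replace some $e\in\sigma$ to give another basis of $F$. The answers outside $\sigma\cup\{e'\}$ are determined by the conditioning in \eqref{exchange}. Hence Lemma~\ref{lem:exchange} gives $\nu(\sigma\cup\{e'\})\gtrsim\delta$, that is,
\begin{align}
\rho(\sigma\cup\{e'\})\leq r=\rho(\sigma).
\end{align}
As this holds for every $e'\in F\setminus\sigma$, submodularity gives $\rho(F)=r$.

\emph{Smaller flats.} We use downward induction on the rank. A flat $F$ of rank $i<r$ lies in two flats $F_1,F_2$ of rank $i+1$ with $\rk(F_1\cup F_2)=i+2$. Therefore
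\begin{align}
\rho(F)\leq\rho(F_1)+\rho(F_2)-\rho(F_1\cup F_2)\leq i.
\end{align}
Every $Z\subseteq E$ has rank at most $r$, so $\rho(Z)\leq\rho(\langle Z\rangle)=\rk(Z)$. Thus $\rho=\rk$ on subsets of $E$.

Finally, for $Z\subseteq E$, \eqref{dual} gives
\begin{align}\label{limit}
H(A_Z|A_{\bar E},W_1)=\nu(E)-\nu(E\setminus Z)\to\delta\rk^*(Z).
\end{align}
As a function of $Z$, the left side is a nonnegative combination of entropy functions, one for each value of the queries and of $(A_{\bar E},W_1)$. The almost entropic functions form a closed convex cone, so $\rk^*$ is almost entropic.
\end{Proof}

The remaining proofs use two known results. The first is the reduction by which \cite{yashfe} proves that almost entropic matroids cannot be recognized. Its first assertion comes from \cite[Sec.~9]{ky}, and its second from \cite[Secs.~5--7]{yashfe}.

\begin{fact}\label{fact:word}
There are a finitely presented group with undecidable word problem and an algorithm that maps each word $w$ to a finite list of matroids, with the following properties. If $w\neq1$ in the group, some matroid in the list is almost multilinear. If $w=1$, no matroid in the list is almost entropic.
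\end{fact}

The second result is due to Blasiak, Kleinberg and Lubetzky \cite{bkl}.

\begin{fact}\label{fact:fano}
There is a homogeneous linear inequality in the dimensions of sums of seven subspaces that holds over all finite fields of odd characteristic and is violated by the rank function of the Fano matroid. There is another that holds over all finite fields of characteristic $2$ and is violated by the rank function of the non-Fano matroid.
\end{fact}

\begin{Proof}{Theorem~\ref{thm:undecidable}}
The dual of an almost multilinear matroid is almost multilinear. Indeed, given \eqref{approx}, let $\mathbb{K}$ be the kernel of the sum map $\bigoplus_e\V_e\to\V_E$. Its projection to the coordinates in $Z$ has dimension
\begin{align}
\sum_{e\in Z}\dim\V_e-\dim\V_E+\dim\V_{E\setminus Z},
\end{align}
which is within $(|E|+2)\epsilon s$ of $s\rk^*(Z)$. For each $e$, take the space of linear functionals on $\mathbb{K}$ that depend only on coordinate $e$. The sums of these spaces have exactly the dimensions displayed.

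Given a word $w$, compute the list of Fact~\ref{fact:word}. For each matroid in the list, take its dual, delete the loops, and add two coloops. The result $\sM$ is loopless and has rank at least $2$. Adding or deleting loops and coloops does not affect whether a matroid is almost multilinear or almost entropic. Thus, if $w\neq1$, some $\sM$ is almost multilinear, and if $w=1$, no $\sM^*$ is almost entropic.

By Theorem~\ref{thm:matroid}, $w\neq1$ if and only if $C(B_{\sM}^-)=C(B_{\sM})$ for at least one of these $\sM$. This equality is equivalent to $C(B_{\sM}^-)\geq1/\beta$. The same statements hold for $C_{\rm lin}$. An algorithm for either problem would therefore solve the word problem.
\end{Proof}

\begin{Proof}{Theorem~\ref{thm:linear}}
Let $\sM_1$ and $\sM_2$ be the duals of the Fano and non-Fano matroids. Both are loopless of rank $4$, and they are representable over $\F_2$ and $\F_3$, respectively. Let $\beta_1,\beta_2$ be their constants. Place the systems $B_{\sM_1}^-$ and $B_{\sM_2}^-$ on disjoint sets of databases, and enlarge each link of either system by all databases of the other. This defines $B_X$.

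Our converse arguments for one system use only that the databases outside each set of representatives $J\cup U$ form a link. They therefore apply to both systems inside $B_X$. In particular, the download from system $i$ is at least $\beta_iL$, and $C(B_X)\leq1/(\beta_1+\beta_2)$.

For achievability, Section~\ref{without} with $\epsilon=0$ gives a scheme of rate $1/\beta_i$ for system $i$. It decodes correctly for every value of the messages, and the law of the storage of a link does not depend on that value. Let the messages be uniform on $\mathbb{Z}_m$, and write $W=W'+W''$, with $W'$ uniform and independent of $W$. Store $W'$ in the first system and $W''$ in the second, by embedding $\mathbb{Z}_m$ in the message alphabet of enough independent repetitions of each scheme. A link sees at most one of $W'$ and $W''$, so the storage is secure. The user retrieves both summands with independent queries, which preserves privacy. The download is $(\beta_1+\beta_2)\log_2m+O(1)$ bits. Letting $m\to\infty$ gives $C(B_X)=1/(\beta_1+\beta_2)$.

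Now suppose that a sequence of linear schemes approaches this rate. Pass to a subsequence whose fields all have characteristic $2$ or all have odd characteristic. The normalized download from system $i$ tends to $\beta_i$, so \eqref{limit} holds for both systems along a further subsequence. For fixed queries, the messages and answers are linear functions of a uniform vector. Hence the left side of \eqref{limit} is a nonnegative combination of dimension functions of subspaces over the field of the scheme. Both the Fano and the non-Fano rank functions must then satisfy whichever inequality of Fact~\ref{fact:fano} is valid for these fields. This is a contradiction, so $C_{\rm lin}(B_X)<C(B_X)$.
\end{Proof}

\begin{thebibliography}{99}

\bibitem{chor}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan.
\newblock Private information retrieval.
\newblock {\em Jour. of the ACM}, 45(6):965--981, 1998.

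\bibitem{c_pir}
H.~Sun and S.~A. Jafar.
\newblock The capacity of private information retrieval.
\newblock {\em IEEE Trans. Info. Theory}, 63(7):4075--4088, 2017.

\bibitem{colluding}
H.~Sun and S.~A. Jafar.
\newblock The capacity of robust private information retrieval with colluding databases.
\newblock {\em IEEE Trans. Info. Theory}, 64(4):2361--2370, 2018.

\bibitem{first_xsecure}
H.~Yang, W.~Shin, and J.~Lee.
\newblock Private information retrieval for secure distributed storage systems.
\newblock {\em IEEE Trans. Info. Foren. Security}, 13(12):2953--2964, 2018.

\bibitem{csa}
Z.~Jia, H.~Sun, and S.~A. Jafar.
\newblock Cross subspace alignment and the asymptotic capacity of $X$-secure $T$-private information retrieval.
\newblock {\em IEEE Trans. Info. Theory}, 65(9):5783--5798, 2019.

\bibitem{source}
M.~Nomeir, S.~Vithana, and S.~Ulukus.
\newblock Asymmetric $X$-secure $T$-private information retrieval: More databases is not always better.
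\newblock In {\em CISS}, 2024. arXiv:2305.05649.

\bibitem{storage}
M.~Nomeir and S.~Ulukus.
\newblock Storage-rate trade-off in A-XPIR.
\newblock arXiv:2601.14202, 2026.

\bibitem{yao}
X.~Yao, N.~Liu, and W.~Kang.
\newblock The capacity of private information retrieval under arbitrary collusion patterns for replicated databases.
\newblock {\em IEEE Trans. Info. Theory}, 67(10):6841--6855, 2021.

\bibitem{nan_eaves}
J.~Cheng, N.~Liu, W.~Kang, and Y.~Li.
\newblock The capacity of symmetric private information retrieval under arbitrary collusion and eavesdropping patterns.
\newblock {\em IEEE Trans. Info. Foren. Security}, 17:3037--3050, 2022.

\bibitem{isn}
M.~Ito, A.~Saito, and T.~Nishizeki.
\newblock Secret sharing scheme realizing general access structure.
\newblock In {\em IEEE Globecom}, 1987.

\bibitem{ky}
L.~K\"uhne and G.~Yashfe.
\newblock On entropic and almost multilinear representability of matroids.
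\newblock arXiv:2206.03465, 2022.

\bibitem{yashfe}
G.~Yashfe.
\newblock On the recognition problem for limits of entropy functions.
\newblock arXiv:2509.06302, 2025.

\bibitem{dfz05}
R.~Dougherty, C.~Freiling, and K.~Zeger.
\newblock Insufficiency of linear coding in network information flow.
\newblock {\em IEEE Trans. Info. Theory}, 51(8):2745--2759, 2005.

\bibitem{dfz07}
R.~Dougherty, C.~Freiling, and K.~Zeger.
\newblock Networks, matroids, and non-Shannon information inequalities.
\newblock {\em IEEE Trans. Info. Theory}, 53(6):1949--1969, 2007.

\bibitem{changrant}
T.~Chan and A.~Grant.
\newblock Dualities between entropy functions and network codes.
\newblock {\em IEEE Trans. Info. Theory}, 54(10):4470--4487, 2008.

\bibitem{song}
S.~Song and M.~Hayashi.
\newblock Equivalence of non-perfect secret sharing and symmetric private information retrieval with general access structure.
\newblock arXiv:2101.11194, 2021.

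\bibitem{tian}
C.~Tian, H.~Sun, and J.~Chen.
\newblock A Shannon-theoretic approach to the storage-retrieval tradeoff in PIR systems.
\newblock arXiv:2301.02155, 2023.

\bibitem{oxley}
J.~Oxley.
\newblock {\em Matroid Theory}.
\newblock Oxford University Press, second edition, 2011.

\bibitem{zy97}
Z.~Zhang and R.~W. Yeung.
\newblock A non-Shannon-type conditional inequality of information quantities.
\newblock {\em IEEE Trans. Info. Theory}, 43(6):1982--1986, 1997.

\bibitem{traffic}
K.~Banawan and S.~Ulukus.
\newblock Asymmetry hurts: Private information retrieval under asymmetric traffic constraints.
\newblock arXiv:1801.03079, 2018.

\bibitem{cdi}
R.~Cramer, I.~Damg{\aa}rd, and Y.~Ishai.
\newblock Share conversion, pseudorandom secret-sharing and applications to secure computation.
\newblock In {\em TCC}, 2005.

\bibitem{fosli}
I.~Fosli, Y.~Ishai, V.~I. Kolobov, and M.~Wootters.
\newblock On the download rate of homomorphic secret sharing.
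\newblock In {\em ITCS}, 2022.

\bibitem{zy98}
Z.~Zhang and R.~W. Yeung.
\newblock On characterization of entropy function via information inequalities.
\newblock {\em IEEE Trans. Info. Theory}, 44(4):1440--1452, 1998.

\bibitem{bkl}
A.~Blasiak, R.~Kleinberg, and E.~Lubetzky.
\newblock Lexicographic products and the power of non-linear network coding.
\newblock In {\em IEEE FOCS}, 2011.

\end{thebibliography}
\end{document}
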